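# C-MinHash for Every Statistic: Two Permutations Give the Central Limit Theorem of $K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing, like many other randomized estimators, averages a statistic over $K$ independent random permutations of $D$ coordinates. Circulant MinHash (C-MinHash), due to Li and Li, stores two permutations and derives all $K$ from them by shifting. Its existing theory concerns the mean and variance of one statistic, the Jaccard collision indicator. We prove that the reduction preserves the limit law of **every bounded statistic**. If $K\to\infty$ and $K\le D^{1-\varepsilon}$, then any sum of bounded functions of the individual shifted permutations obeys the same central limit theorem as it would for independent permutations of the same parities. No sparsity, smoothness or complexity assumption is made, and the convergence is uniform over the functions. The exponent $1$ is optimal, since for $K$ proportional to $D$ the limit need not be Gaussian. As a consequence, the usual confidence intervals remain asymptotically valid with two permutations.

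## 1 Introduction

For binary vectors $\boldsymbol v,\boldsymbol w\in\{0,1\}^D$, the Jaccard similarity is
$$J=\frac{|\{i:v_i=w_i=1\}|}{|\{i:v_i+w_i\ge1\}|}.$$
MinHash (Broder, 1997) draws a uniform permutation $x\in S_D$ and checks whether $\min_{v_i=1}x(i)=\min_{w_i=1}x(i)$. The indicator $F(x)$ of this event has mean $J$, so one averages it over $K$ independent permutations.

Many estimators have this form with a different $F$. Examples include $b$-bit minwise hashing (Li and König, 2011), multi-way resemblance, and sampled Shapley values (Castro et al., 2009). The score of a fixed linear model on hashed features is also such a sum, with a different function for each permutation. In every case the error bars come from the central limit theorem, and thus from the independence of the permutations.

### 1.1 A Review of Circulant MinHash

Let $g$ be the cyclic shift $g(i)=i-1 \pmod D$. Algorithm 1 is the scheme of Li and Li (2021a), written for general statistics.

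> **Algorithm 1: Circulant reuse of two permutations**
>
> **Input:** Functions $F_1,\dots,F_K$ on $S_D$; independent uniform $\sigma,\pi\in S_D$.
>
> For $k=1$ to $K$: set $x_k\leftarrow\pi g^k\sigma$.
>
> **Output:** $\frac1K\sum_kF_k(x_k)$.

Each $x_k$ is uniform, so the output is unbiased. For the Jaccard indicator, Li and Li show that the variance is below the classical value $J(1-J)/K$. Later papers study a one-permutation variant (Li and Li, 2021b), a binned variant (Li and Li, 2021c), and approximations to the variance (Kang et al., 2026). To our knowledge, no limit law was known, even for the Jaccard estimator.

### 1.2 From One Variance to Every Limit Law

Can two permutations replace $K$ whatever is being estimated? Theorem 3.3 answers yes, at the level of the limiting distribution, for all $K\le D^{1-\varepsilon}$.

Second moments cannot decide this question, because pairwise independence does not imply a central limit theorem (Janson, 1988). If the shifts were drawn independently at random, one could condition on $(\pi,\sigma)$ and apply the classical theorem. Consecutive shifts leave no such spare randomness. Indeed $x_{k+1}=x_kx_{k-1}^{-1}x_k$, so two consecutive permutations determine all the others.

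In other words, the $x_k$ form a progression in $S_D$ whose step is a random $D$-cycle. Gowers (2008) asked how arbitrary bounded functions behave along progressions in non-abelian groups. Mixing was proved for three terms (Tao, 2013; Peluse, 2018; Bhangale, Harsha and Roy, 2022), with a partial result for four terms in $\mathrm{SL}_2$ (Tao, 2013). Our theorem concerns sums along progressions with up to $D^{1-\varepsilon}$ terms.

The proof splits each statistic into a smooth part and a noise-sensitive part.

- For the smooth part we use Lindeberg replacement, as in the invariance principle of Mossel (2010). We also compare a permanent with a product of column means, in the spirit of Roos (2015).
- For the sensitive part we prove a multilinear inequality on $S_D$. Its model is the theorem of Bhangale, Khot, Liu and Minzer (2024) for product spaces. From them we take the plan of removing one function by Cauchy–Schwarz and applying induction. Their bounds are of tower type, whereas we need polynomial bounds. We also use dual functions as in Peluse and Prendiville (2019), and the dimension argument of Gowers (2008).

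**Roadmap:** Section 2 treats smooth statistics. Section 3 removes the smoothness assumption and states the main theorem. Section 4 checks its hypotheses on solvable examples. All proofs are in the Appendix.

## 2 Smooth Statistics: Replacing One Arc at a Time

Norms and inner products on $S_n$ use the uniform probability measure. Every function decomposes orthogonally as $F=\sum_\lambda F_\lambda$ into isotypic components, indexed by the partitions $\lambda$ of $n$. We write $d_\lambda$ for the dimension, $\bar\chi_\lambda=\chi_\lambda/d_\lambda$ for the normalized character, and $\lambda'$ for the conjugate partition.

**Definition 2.1.** The *degree* and *level* of $\lambda$ are
$$\deg\lambda=n-\lambda_1,\qquad \operatorname{lev}\lambda=\min(\deg\lambda,\deg\lambda').$$
A function is *balanced* if it has mean zero on the even permutations and on the odd ones. Equivalently, its trivial component $(n)$ and its sign component $(1^n)$ vanish.

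**Lemma 2.1 (Pair Correlation).** *For fixed $g',g''\in S_n$, real functions $F,G$, and independent uniform $\pi,\sigma$,*
$$\mathbb E\,F(\pi g'\sigma)G(\pi g''\sigma)=\sum_\lambda\bar\chi_\lambda(g'^{-1}g'')\langle F_\lambda,G_\lambda\rangle .$$
*If $\lambda\ne(n),(1^n)$, then $|\bar\chi_\lambda(\gamma)|\le C(\operatorname{fix}\gamma+\log^2n)/n$, where $\operatorname{fix}\gamma$ counts fixed points.*

We will cut the circle into arcs. Within one arc, a smooth statistic is nearly additive. The next two lemmas handle additive statistics, allowing single coordinates to have a large influence.

**Lemma 2.2 (Independent Columns).** *Let $M$ be a real $m\times m$ matrix, $m\ge4$, with zero row and column sums. Put $\rho_j=\frac1m\sum_bM_{jb}^2$ and $\psi_b=\frac1m\sum_je^{\mathrm iM_{jb}}$. For uniform $\pi\in S_m$,*
$$\Big|\mathbb Ee^{\mathrm i\sum_jM_{j\pi(j)}}-\prod_b\psi_b\Big|\le C\sum_j\Big(\min(\rho_j^{3/2},\rho_j)+\frac{\rho_j}m\Big).$$

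**Lemma 2.3 (One Arc).** *Run Algorithm 1 on $m$ points, where $m\ge100K$ and $K\log^2m\le Bm$. Let $f_k:S_m\to[-B,B]$ have mean zero. Put $X=K^{-1/2}\sum_kf_k(x_k)$ and*
$$v=\frac1K\sum_k\|f_k\|^2,\qquad v'=\frac1K\sum_k\Big(\|f_k-f_{k,(m-1,1)}\|^2+K\|f_{k,(1^m)}\|^2\Big).$$
*Then*
$$|\mathbb Ee^{\mathrm iX}-e^{-v/2}|\le C_B\Big(vK^{-1/2}+v(K/m)^{1/4}+\sqrt{vv'}+v'\Big).$$

**Theorem 2.4 (Smooth Statistics).** *Let $0<\varepsilon\le1/2$ and $K\le D^{1-\varepsilon}$. Let $F_k:S_D\to[-B,B]$ be balanced, and suppose that*
$$\frac1K\sum_{k,\lambda}(\deg\lambda)^2\|F_{k,\lambda}\|^2\le\Delta,\qquad\Delta\ge1 .$$
*Put $W=K^{-1/2}\sum_kF_k(x_k)$ and $V=\frac1K\sum_k\|F_k\|^2$. Then*
$$|\mathbb Ee^{\mathrm iW}-e^{-V/2}|\le C_{B,\varepsilon}\,\Delta K^{-\varepsilon/8}.$$

## 3 Arbitrary Statistics: The Universal Central Limit Theorem

Fix $t$ distinct powers $g_1,\dots,g_t$ of $g$, and put $y_j=\pi g_j\sigma$. Take two copies of $\mathbb Z_D$, called the left and right *positions*. Join the left position $u$ to the right position $g_j(u)$ by an edge of colour $j$. The left position $u$ carries the *label* $\sigma^{-1}(u)$, and the right position $w$ carries the label $\pi(w)$. Thus $y_j$ lists the pairs of labels on the edges of colour $j$, without their positions.

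**Definition 3.1.** A *pinning* prescribes the labels at some positions, the remaining labels being arranged uniformly. An input label $a$ is *free* for $y$ if $a$ is not a prescribed left label and $y(a)$ is not a prescribed right label. A set of *sites* is a set of left positions at distance at least $5$ from each other and at least $3$ from all pinned positions. Under a pinning, define
$$\operatorname{Stab}_q(f_j)=\mathbb E\,f_j(y_j)f_j(y_j\alpha).$$
Here $\alpha$ is a uniform even permutation of a random set that contains each free label of $y_j$ independently with probability $q$.

The next theorem says that one noise-sensitive factor makes a whole product average to nearly zero, even when most labels are pinned.

**Theorem 3.1 (One Sensitive Factor Suffices).** *For each $t$ there is a constant $C_t$ with the following property. Suppose that $0<p\le1/2$, the pinning has a set of at least $pD$ sites, and $f_1,\dots,f_t$ take values in $[-1,1]$. Then, with $q=p^{C_t}$,*
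$$\Big|\mathbb E\prod_jf_j(y_j)\Big|^{C_t}\le C_t\big(\operatorname{Stab}_q(f_1)+e^{-qD}\big).$$

**Corollary 3.2 (Random Pinning).** *Leave each position unpinned independently with probability $p\le1/2$. Let $\mathcal F$ record the pinned positions and their labels. There is $\Lambda=\Lambda(t)\ge1$ such that, with $q=p^\Lambda$, every product of at most $t$ such factors satisfies*
$$\Big(\mathbb E\Big|\mathbb E\Big[\prod_jf_j(y_j)\,\Big|\,\mathcal F\Big]\Big|\Big)^{\Lambda}\le\Lambda\Big(\sum_\lambda e^{-q\operatorname{lev}\lambda}\|f_{1,\lambda}\|^2+e^{-qD}\Big).$$

We now state the main result. The sign of $\pi\sigma$ determines the sign of every $x_k$, so we condition on it.

**Theorem 3.3 (Universal Central Limit Theorem).** *Fix $0<\varepsilon\le1/2$ and $\theta\in\mathbb R$. Let $K\le D^{1-\varepsilon}$, let $\omega\in\{\pm1\}$, and let $F_1,\dots,F_K:S_D\to[-1,1]$ be arbitrary. Let $\mu_k$ and $V_k$ be the mean and variance of $F_k$ over the permutations of sign $\omega\operatorname{sgn}(g)^k$. Put*
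$$W=\frac1{\sqrt K}\sum_{k=1}^K\big(F_k(\pi g^k\sigma)-\mu_k\big),\qquad V=\frac1K\sum_{k=1}^KV_k .$$
*Then, as $K\to\infty$,*
$$\mathbb E\big[e^{\mathrm i\theta W}\mid\operatorname{sgn}(\pi\sigma)=\omega\big]-e^{-\theta^2V/2}\longrightarrow0,$$
*uniformly in $D$, $\omega$ and $F_1,\dots,F_K$.*

Taking linear combinations gives the joint limit law of any fixed number of statistics.

Call $F$ *parity-blind* if $F(x\tau)=F(x)$ for all $x$ and some fixed transposition $\tau$. This holds whenever two coordinates play the same role, and it can be arranged by padding the data with two unused coordinates.

**Corollary 3.4 (Confidence Intervals).** *Fix $\varepsilon,V_0,z>0$. Let $F:S_D\to[-1,1]$ be parity-blind, with mean $\mu$ and variance $V\ge V_0$. Let $\hat\mu$ and $\hat V$ be the sample mean and variance of $F(x_1),\dots,F(x_K)$. If $K\to\infty$ with $K\le D^{1-\varepsilon}$, then uniformly in $D$ and $F$,*
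$$\mathbb P\Big(|\hat\mu-\mu|\le z\sqrt{\hat V/K}\Big)\to\mathbb P(|\mathcal N(0,1)|\le z).$$
*In particular, the C-MinHash estimator satisfies $\sqrt K(\hat J-J)/\sqrt{J(1-J)}\Rightarrow\mathcal N(0,1)$, uniformly over data pairs with $J(1-J)\ge V_0$.*

## 4 Sanity Check: Three Solvable Examples

- **The exponent is optimal.** Let $D$ be even and $F_k(x)=(-1)^{x(1)}$. Algorithm 1 samples $K$ signs without replacement, so $\operatorname{Var}W=(D-K)/(D-1)$ while $V=1$. The conclusion fails whenever $K/D$ has a positive limit.
- **Normality itself can fail.** Take $K=D/2$ and $F_k(x)=\frac12((-1)^{x(1)}+(-1)^{x(2)})$. The two coordinates sweep half-circles that overlap in $UD/2$ positions, where $U$ is asymptotically uniform on $[0,1]$. Applying the theorem of Hoeffding (1951) conditionally on $\sigma$ gives $W\Rightarrow\sqrt{U/2}\,\mathcal N(0,1)$, with independent factors.
- **Parity must be accounted for.** If $D$ is odd and $F_k=\operatorname{sgn}$, all $K$ samples coincide.

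## 5 Conclusion

For $K\le D^{1-\varepsilon}$, circulant reuse gives every bounded statistic the limit law it has under independent permutations, apart from one shared parity bit. A new permutation-based estimator therefore needs no separate analysis to justify its asymptotic error bars under this scheme. The proof gives no useful rate for general statistics. It also leaves open whether the range extends to all $K=o(D)$.

## Appendix A: Proofs of Technical Results

**Notations.** The letters $C,c$ denote positive constants that depend only on the parameters fixed in the statement being proved. We use standard representation theory of $S_n$ (Diaconis, 1988), together with the following facts.

*Averaging.* If a random $\gamma$ has a conjugation-invariant law, its average acts on the representation $\lambda$ as the scalar $\mathbb E\bar\chi_\lambda(\gamma)$.

*Tableaux.* By the branching rule, the fraction of $\lambda$ that has type $\mu$ under $S_m$ equals the fraction of standard tableaux in which $1,\dots,m$ fill the shape $\mu$. Let $\ell=\deg\lambda$, and let $\lambda^-$ be $\lambda$ without its first row. A tableau is determined by the set $T$ of entries below the first row and a tableau of shape $\lambda^-$. Every such pair with $T\cap[\ell]=\emptyset$ occurs. Hence
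$$(1-\ell^2/n)\tbinom n\ell d_{\lambda^-}\le d_\lambda\le\tbinom n\ell d_{\lambda^-}.\tag{1}$$
For a uniform tableau, $T$ is therefore within total variation $\ell^2/n$ of a uniform $\ell$-set, and
$$\mathbb P(|T\cap[m]|\ge j)\le(\ell m/n)^j+\ell^2/n\qquad(j=1,2).\tag{2}$$
In particular, if $\gamma$ moves at most $m$ points,
$$1-\bar\chi_\lambda(\gamma)\le2(\ell m+\ell^2)/n.\tag{3}$$

*Characters.* Roichman (1996) proved that there are absolute constants $b>0$ and $q_0<1$ such that, for $n>4$,
$$|\bar\chi_\lambda(\gamma)|\le\max(\lambda_1/n,\lambda_1'/n,q_0)^{b(n-\operatorname{fix}\gamma)}.$$
Consequently
$$|\bar\chi_\lambda(\gamma)|\le\exp\big(-c\operatorname{lev}\lambda\cdot(1-\operatorname{fix}\gamma/n)\big).\tag{4}$$
A uniform, or uniform even, permutation of $m$ points fixes more than half of them with probability at most $Ce^{-m}$.

*Smoothing.* Let $LF(x)=n\,\mathbb E_\tau[F(x)-F(x\tau)]$, where $\tau$ is a uniform transposition. By Frobenius's formula, $\binom n2\bar\chi_\lambda(\tau)$ is the sum of the contents of $\lambda$. This sum lies between $\binom n2-n\deg\lambda$ and $n(\lambda_1-1)/2$. So for $n\ge3$, the eigenvalue of $L$ on $\lambda$ lies in $[\deg\lambda,3\deg\lambda]$. The operator $e^{-sL}$ is an average of translates.

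*Lyapunov's estimate.* If the $X_k$ are independent, centered and bounded by $B/\sqrt K$, with total variance $v$, then
$$|\mathbb Ee^{\mathrm i\sum X_k}-e^{-v/2}|\le C_Bv/\sqrt K.\tag{5}$$

### A.1 Proof of Lemma 2.1

The permutation $x=\pi g'\sigma$ is uniform and independent of $\sigma$, and $\pi g''\sigma=x\,\sigma^{-1}(g'^{-1}g'')\sigma$. Averaging over $\sigma$ gives the identity.

For the bound, we may assume that $n$ is large and $\operatorname{fix}\gamma\le n/2$. By (4), we may also assume $\ell=\operatorname{lev}\lambda\le C\log n$. After conjugating $\lambda$ if necessary, $\ell=\deg\lambda\ge1$.

The representation induced from $\lambda^-\otimes1$ on $S_\ell\times S_{n-\ell}$ contains $\lambda$. By (1), the complement has relative dimension at most $\ell^2/n$. The normalized induced character is bounded in modulus by the probability that a random $\ell$-set is $\gamma$-invariant. Considering the image of one element of the set bounds this probability by $(\operatorname{fix}\gamma+\ell)/n$. The claim follows. ∎

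We record a consequence. Let the $F_k$ be bounded and balanced. Let $g_1',\dots,g_K'$ be independent of $(\pi,\sigma)$, with no two of them agreeing at any point. Suppose that $g'_k$ and $g^l$ agree at $O(1)$ points on average whenever $k\ne l$. For $W=K^{-1/2}\sum F_k(x_k)$ and $W'=K^{-1/2}\sum F_k(\pi g_k'\sigma)$, expanding the square gives
$$\mathbb E(W-W')^2\le\frac2K\sum_{k,\lambda}\big(1-\mathbb E\bar\chi_\lambda(g^{-k}g_k')\big)\|F_{k,\lambda}\|^2+\frac{CK\log^2D}D.\tag{6}$$

### A.2 Proof of Lemma 2.2

The claim is trivial if some $\rho_j>1$, so assume otherwise. Put $\kappa_b=\frac1m\sum_jM_{jb}^2$ and $\rho=\sum_j\rho_j=\sum_b\kappa_b$. For $s\in[0,1]$, let
$$z_{jb}=(1-s)\psi_b+se^{\mathrm iM_{jb}},\qquad P(s)=\mathbb E\prod_jz_{j\pi(j)}.$$
Then $|z_{jb}|\le1$, and it suffices to bound $P'(s)$.

For rows $j\ne j'$, write $\delta_b=e^{\mathrm iM_{jb}}-e^{\mathrm iM_{j'b}}$. The derivative of $z_{jb}$ is $\frac1m\sum_{j'\ne j}\delta_b$. Substituting this and symmetrizing in $j,j'$ gives
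$$P'(s)=-\frac s{2m}\,\mathbb E_{j\ne j'}\sum_{b\ne b'}\delta_b\delta_{b'}R_{bb'} .$$
Here $R_{bb'}$ is the permanent of $z$ with rows $j,j'$ and columns $b,b'$ deleted, divided by $(m-2)!$. In particular $|R_{bb'}|\le1$.

The minors defining $R_{bb'}$ and $R_{b''b'}$ differ in one column. Since the average of $|z_{jb}-1|$ over $j$ is at most $\sqrt{\kappa_b}$, we have
$$|R_{bb'}-R_{b''b'}|\le C(\sqrt{\kappa_b}+\sqrt{\kappa_{b''}}).$$
Let $\bar R_{b'}$ be the average of $R_{b''b'}$ over $b''\neq b'$. Because $\mathbb E|\delta_b|^2\le4\kappa_b$, replacing $R_{bb'}$ by $\bar R_{b'}$ costs at most
$$\frac Cm\sum_{b,b'}\sqrt{\kappa_b\kappa_{b'}}\Big(\sqrt{\kappa_b}+\sqrt{\rho/m}\Big)\le\frac{C\rho^{3/2}}{\sqrt m}\le C\sum_j\rho_j^{3/2}.$$
Adding the terms $b=b'$ costs at most $C\rho/m$. The double sum now factors. The zero row sums give $|\sum_b\delta_b|\le m(\rho_j+\rho_{j'})/2$, and Cauchy–Schwarz gives $\sum_{b'}|\delta_{b'}|\le m(\sqrt{\rho_j}+\sqrt{\rho_{j'}})$. The remaining contribution is thus at most $C\sum_j\rho_j^{3/2}$. ∎

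### A.3 Proof of Lemma 2.3

Let $h(x)=e^{\mathrm ix}-1-\mathrm ix$, so that $|h(x)-h(y)|\le(|x|+|y|)|x-y|$.

**Step 1. Reduce to additive statistics.** The $(m-1,1)$ component of $f_k$ is $\sum_a\phi_k(a,x(a))$, where
$$\phi_k(a,b)=\tfrac{m-1}m\,\mathbb E[f_k(x)\mid x(a)=b].$$
The matrix $\phi_k$ has zero row and column sums, and its entries are bounded by $B$. The squared norm of the component is $\sum_{a,b}\phi_k(a,b)^2/(m-1)$.

Let $X_1$ be the contribution of these components to $X$. Lemma 2.1 gives $\mathbb EX_1^2\le Cv$ and $\mathbb E(X-X_1)^2\le Cv'$, where the factor $K$ in $v'$ accounts for the sign components. Both variables are centered, so
$$|\mathbb Ee^{\mathrm iX}-\mathbb Ee^{\mathrm iX_1}|=|\mathbb Eh(X)-\mathbb Eh(X_1)|\le C(\sqrt{vv'}+v').$$

Put $\kappa_b=\frac1{Km}\sum_{k,a}\phi_k(a,b)^2$ and $\bar v=\sum_b\kappa_b$. Then $0\le v-\bar v\le v'+v/m$. With $a_j=\sigma^{-1}(j)$ and indices modulo $m$,
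$$X_1=\sum_jM_{j\pi(j)},\qquad M_{jb}=K^{-1/2}\sum_k\phi_k(a_{j+k},b).$$
The matrix $M$ has zero row and column sums. We apply Lemma 2.2 conditionally on $\sigma$.

**Step 2. Couple with independent labels.** For $n\le m/2$, draw independent uniform labels $a_1',\dots,a_n'$. Keep first occurrences, and replace repetitions by distinct uniform labels that appear nowhere in $a'$. The resulting tuple $(a_1,\dots,a_n)$ is uniform among tuples of distinct labels.

The joint law is invariant under renaming labels. So if $\xi,\xi'$ are any two of these variables, and $\phi,\phi'$ are centered functions with values in a real Hilbert space, then
$$\mathbb E\langle\phi(\xi),\phi'(\xi')\rangle=\frac{m\mathbb P(\xi=\xi')-1}{m-1}\langle\phi,\phi'\rangle_{L^2}.$$
Variables with different indices coincide with probability at most $1/m$, and $\mathbb P(a_i\ne a_i')\le n/m$. Therefore, for any centered functions $\zeta_i$,
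$$\mathbb E\Big\|\sum_i\big(\zeta_i(a_i)-\zeta_i(a_i')\big)\Big\|^2\le\frac{Cn}m\sum_i\|\zeta_i\|_{L^2}^2.\tag{7}$$

**Step 3. Bound the rows.** View row $j$ of $M$ as a vector $Y\in L^2([m])$, so that $\rho_j=\|Y\|^2$. Its coupled version $Y'$ is a sum of independent centered vectors of norm at most $B/\sqrt K$, with total variance $\bar v/m$. Hence
$$\mathbb E\|Y'\|^4\le3(\bar v/m)^2+B^2\bar v/(Km),\qquad\mathbb E\|Y'\|^3\le C\bar v/(m\sqrt K).$$
We also have $\min(\|Y\|^3,\|Y\|^2)\le8\|Y'\|^3+4\|Y-Y'\|^2$. By (7), the error in Lemma 2.2 has expectation at most $Cv(K^{-1/2}+K/m)$.

**Step 4. Evaluate the columns.** Fix $b$, and put
$$X_{jk}=K^{-1/2}\phi_k(a_{j+k},b),\qquad R_j=h\Big(\sum_kX_{jk}\Big)-\sum_kh(X_{jk}).$$
Primes denote the versions with independent labels. Let $\psi_b'=\mathbb Ee^{\mathrm i\sum_kX_{1k}'}$. The quantity $\frac1m\sum_{j,k}h(X_{jk})$ is deterministic, because each label occurs once for each $k$. It follows that
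$$\psi_b-\psi_b'=\frac1m\sum_jR_j-\mathbb ER_1'.$$

By telescoping,
$$R_1'=\sum_k(e^{\mathrm iX'_{1k}}-1)\big(e^{\mathrm i\sum_{l<k}X'_{1l}}-1\big).$$
Centering each first factor gives a martingale of $L^2$ norm at most $\kappa_b$, and a remainder bounded by $\kappa_b$. Thus $\|R'_1\|_2\le2\kappa_b$.

Let $H=\lceil\sqrt{Km}\rceil$. The average over all $j$ is an average of identically distributed averages over $H$ consecutive indices. For one such average, apply (7) to the at most $H+K$ labels involved. This gives $\mathbb E|R_j-R_j'|\le C\kappa_b\sqrt{H/m}$. Moreover, $R_j'$ and $R_l'$ are independent when $|j-l|\ge K$. Therefore
$$\mathbb E|\psi_b-\psi_b'|\le C\kappa_b\big(\sqrt{H/m}+\sqrt{K/H}\big)\le C\kappa_b(K/m)^{1/4}.$$
By (5), $|\psi_b'-e^{-\kappa_b/2}|\le C\kappa_b/\sqrt K$. All factors have modulus at most $1$, so summing over $b$ gives
$$\mathbb E\Big|\prod_b\psi_b-e^{-\bar v/2}\Big|\le Cv\big(K^{-1/2}+(K/m)^{1/4}\big).$$
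Together with Steps 1 and 3, this proves the lemma. ∎

### A.4 Proof of Theorem 2.4

We may assume $K$ is large. Put $N=\lfloor K^{\varepsilon/2}\rfloor$. Since $D\ge K^{1+\varepsilon}$, we have $D\ge N^2K$ and $K\log^2D/D\le C/N$.

**Step 1. Cut the circle.** Divide $\mathbb Z_D$ into $N$ arcs with lengths between $D/(2N)$ and $2D/N$. Let $g_k'$ shift each arc cyclically by $k$, in the same direction as $g$. Then $g_k'$ differs from $g^k$ at no more than $NK\le D/N$ points. For $l\ne k$, it agrees nowhere with $g^l$ or $g_l'$. By (3) and (6), replacing $g^k$ by $g_k'$ changes $W$ by at most $C\sqrt{\Delta/N}$ in $L^2$.

**Step 2. Replace the arcs.** Let $\mathcal P$ record the sets of input and output labels on each arc. Given $\mathcal P$, the arcs carry independent instances of Algorithm 1. One arc at a time, replace its $K$ bijections from input labels to output labels by $K$ independent uniform bijections.

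Consider an arc of length $m$, and condition on $\mathcal P$ and on the bijections of all other arcs. Each $F_k$ is then a constant plus a centered function $f_k$ on $S_m$, with $|f_k|\le2B$. Apply Lemma 2.3 before the replacement and (5) after it. The replacement changes the characteristic function by at most
$$C\,\mathbb E\big[vK^{-\varepsilon/8}+\sqrt{vv'}+v'\big].$$

At every stage, the $k$-th permutation is uniform on $S_D$ and independent of the set of input labels on this arc. So (2) gives
$$\mathbb Ev\le C\Delta/N,\qquad\mathbb Ev'\le C\Delta/N^2 .$$
For the sign term in $v'$, note that $(1^m)$ occurs in $\lambda$ only if $\deg\lambda\ge m-1$. That term therefore contributes at most $K\Delta/(m-1)^2\le C\Delta/N^2$. By Cauchy–Schwarz, the total cost over the $N$ arcs is at most $C\Delta K^{-\varepsilon/8}$.

**Step 3. Remove the partition.** The $K$ permutations are now independent given $\mathcal P$. Two of them have the form $x$ and $x\gamma$, where $\gamma$ is independent of $x$ and has a conjugation-invariant law. Also $\mathbb E\operatorname{fix}\gamma=N$ and $\mathbb E\operatorname{sgn}\gamma=0$. By Lemma 2.1, every bounded $G$ satisfies
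$$\operatorname{Var}\big(\mathbb E[G(x)\mid\mathcal P]\big)\le C(N+\log^2D)/D\le C/(KN).$$
Apply this to $F_k$ and $F_k^2$. The conditional mean of the normalized sum, and the difference between its conditional variance and $V$, are both $O(N^{-1/2})$ in $L^1$. Now (5) finishes the proof. ∎

### A.5 Proof of Theorem 3.1

**A dimension estimate.** Let $S_m$ act orthogonally on a real Hilbert space, and let $\|\varphi\|\le1$. Let $\alpha_0$ be a uniform even permutation of a uniform $\lfloor m/2\rfloor$-subset. We claim that
$$\sum_\lambda\frac{\|\varphi_\lambda\|^2}{d_\lambda}\le\mathbb E\langle\varphi,\alpha_0\varphi\rangle+Ce^{-cm}.\tag{8}$$
The average of $\alpha_0$ acts on $\lambda$ as $1/d_\lambda$ times the dimension of the subspace fixed by $A_{\lfloor m/2\rfloor}$. If $\operatorname{lev}\lambda\le m/2$, this dimension is at least $1$ by the branching rule. Otherwise (4) gives $d_\lambda^{-2}=\mathbb E_{\gamma\in S_m}\bar\chi_\lambda(\gamma)^2\le Ce^{-cm}$. This proves (8).

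Schur orthogonality also gives
$$\mathbb E_{\alpha\in A_m}\langle\varphi,\alpha\varphi\rangle^2\le2\,\mathbb E_{\alpha\in S_m}\langle\varphi,\alpha\varphi\rangle^2\le2\sum_\lambda\frac{\|\varphi_\lambda\|^2}{d_\lambda}.\tag{9}$$

**Conventions.** For $X,Y\in[0,1]$, write $X\preceq Y$ if $X^C\le C(Y+\exp(-p^CD))$ for some $C=C(t)$. This relation is transitive, and Jensen's inequality shows that it is preserved by averaging. Since $p\le1/2$, constant factors can be absorbed into powers of $p$. We may assume $pD$ is large, as the theorem is otherwise trivial.

Let $\operatorname{Fr}(y)$ be the set of free labels. It is constant on each *class* $y\operatorname{Sym}(\operatorname{Fr}(y))$, and $y_j$ is uniform within its class. We will use the following symmetry.

> (∗) Fix distinct left positions whose colour-$j$ edges have no pinned endpoint. Given $y_j=y$, their labels form a uniform tuple of distinct elements of $\operatorname{Fr}(y)$.

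Indeed, for $\delta\in\operatorname{Sym}(\operatorname{Fr}(y))$, the map $(\sigma,\pi)\mapsto(\sigma\delta,\,y\delta^{-1}y^{-1}\pi)$ preserves the pinning and the event $y_j=y$, and it renames these labels.

For disjoint sets $A,S$ of input labels, put
$$\Box_{A,S}(f)=\mathbb E\,f(y_j)f(y_j\alpha)f(y_j\gamma)f(y_j\alpha\gamma),$$
where $\alpha$ and $\gamma$ are uniform even permutations of $A\cap\operatorname{Fr}(y_j)$ and $S\cap\operatorname{Fr}(y_j)$. On each class and for each $\gamma$, this is the squared norm of a projection of $y\mapsto f(y)f(y\gamma)$. It is therefore nonnegative and can only increase when $A$ shrinks. By symmetry the same holds for $S$. Likewise, $\mathbb Ef(y_j)f(y_j\alpha)$ is nonnegative and can only increase when $A$ shrinks.

We argue by induction on $t$. For $t=1$, Jensen's inequality gives $(\mathbb Ef_1)^2\le\operatorname{Stab}_q(f_1)$. Let $t\ge2$, and put $T=\mathbb E\prod_jf_j(y_j)$. Choose $m=\lfloor pD/2\rfloor$ of the sites, say $u_1,\dots,u_m$, and put $w_i=g_1(u_i)$.

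**Step 1. Control by a box average.** A *marking* puts each input label independently in $A$ with probability $q_1$, in $S$ with probability $q_1$, and otherwise in neither. We show that, for a suitable $q_1\ge p^C$ and every $j\ge2$,
$$|T|\preceq\mathbb E_{A,S}\,\Box_{A,S}(f_j).\tag{10}$$

Let $a_i$ and $b_i$ be the labels at $u_i$ and $w_i$. Permute the pairs $(a_i,b_i)$ among these $m$ edges by a uniform $\alpha\in S_m$. This preserves the pinned law and leaves $y_1$ unchanged. It replaces $y_k$ by $\alpha_b^{-1}y_k\alpha_a$, where $\alpha_a(a_i)=a_{\alpha(i)}$ and $\alpha_b(b_i)=b_{\alpha(i)}$. By Cauchy–Schwarz,
$$T^2\le\mathbb E\prod_{k\ge2}f_k(y_k)f_k(\alpha_b^{-1}y_k\alpha_a).$$

Condition on $\alpha$ and on all $a_i,b_i$. This enlarges the pinning, and each of the $t-1$ factors is now a function of $y_k$ alone. At least $pD/2$ sites remain, so the induction hypothesis applies, with $q'=(p/2)^{C_{t-1}}$.

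Let $a_i'=y_j^{-1}(b_i)$ be the label at $g_j^{-1}(w_i)$. The sets $A_1=\{a_i\}$ and $A_2=\{a_i'\}$ are disjoint, and they are exactly the labels that cease to be free for $y_j$. Moreover $\alpha_b^{-1}y_j\alpha_a=y_j\kappa$, where $\kappa=\alpha_a\alpha_{a'}^{-1}$. Averaging the induction bound gives
$$|T|\preceq\mathbb E\,f_j(y_j)f_j(y_j\gamma)f_j(y_j\kappa)f_j(y_j\kappa\gamma).$$
Here $\gamma$ is a uniform even permutation of a set $S_0$ that contains each label of $\operatorname{Fr}(y_j)\setminus(A_1\cup A_2)$ with probability $q'$.

Now condition only on the class of $y_j$ and on $A_1,A_2,S_0,\gamma$. By (∗), $y_j$ is still uniform in its class, and the orderings of $A_1$ and $A_2$ are independent and uniform. Consequently the average of $\kappa$ acts on the representation $\lambda\otimes\mu$ of $\operatorname{Sym}(A_1)\times\operatorname{Sym}(A_2)$ as the scalar
$$\mathbb E_\alpha\bar\chi_\lambda(\alpha)\bar\chi_\mu(\alpha)=\mathbf 1\{\lambda=\mu\}\,d_\lambda^{-2}\le d_\lambda^{-1}.$$
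Apply (8) to $\varphi(y)=f_j(y)f_j(y\gamma)$. Up to an additive error $Ce^{-cm}$, we obtain an upper bound in which $\kappa$ is replaced by a uniform even permutation of a random half $A_0$ of $A_1$.

Given the class and the two sizes, $(A_0,S_0)$ is a uniform disjoint pair of sets of free labels. Take $q_1=pq'/10$. By Chernoff's bound, except with probability $C\exp(-p^CD)$, both sets have size at least $2q_1D$, while both marked sets have size at most $2q_1D$. On this event we can couple the free marked labels to lie inside $A_0$ and $S_0$ respectively. Monotonicity proves (10).

**Step 2. Replace $f_2,\dots,f_t$ by products.** Call a function *split* by $(A,S)$ if it equals $\varphi\psi$, where $|\varphi|,|\psi|\le1$ and

- $\varphi$ is right-invariant under even permutations of $S\cap\operatorname{Fr}(y)$;
- $\psi$ is right-invariant under even permutations of $A\cap\operatorname{Fr}(y)$.

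For every $|f|\le1$, there is a split function with $\mathbb E(f\varphi\psi)(y_j)\ge\Box_{A,S}(f)$. Indeed, on each orbit of the two groups, $f$ is a matrix and the box average is
$$\mathbb E\,f(\alpha,\gamma)f(\alpha,\gamma')f(\alpha',\gamma)f(\alpha',\gamma').$$
It suffices to fix the best $(\alpha',\gamma')$ on each orbit.

Let $f_j^*(y)=\mathbb E[\prod_{k\ne j}f_k(y_k)\mid y_j=y]$. Substituting $f_j^*$ for $f_j$ changes the correlation to $\mathbb Ef_j^*(y_j)^2\ge T^2$. Apply (10) to this new tuple, and choose a split function for $f_j^*$ as above. Its inner product with $f_j^*$ is exactly the correlation obtained by substituting it for $f_j$.

Do this for $j=2,\dots,t$ in turn, with independent markings $(A^j,S^j)$. The result is
$$|T|\preceq\mathbb E_{\text{markings}}|T'|,\qquad T'=\mathbb E\,f_1(y_1)\prod_{j\ge2}\varphi_j(y_j)\psi_j(y_j),\tag{11}$$
where $\varphi_j\psi_j$ is split by $(A^j,S^j)$ and may depend on the markings.

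**Step 3. Remove the products.** Call $i$ *active* if, for every $j\ge2$, the label at $u_i$ lies in $A^j$ and the label at $g_j^{-1}(w_i)$ lies in $S^j$. Let $A^*$ be the set of labels at the active positions $u_i$. Fix the markings.

First permute the labels at the active $u_i$ by a uniform even permutation $\alpha$ of $A^*$. This preserves the pinned law, the active set and every $\psi_j(y_j)$. By Cauchy–Schwarz,
$$T'^2\le\mathbb E\Big[f_1(y_1)f_1(y_1\alpha)\prod_{j\ge2}\varphi_j(y_j)\varphi_j(y_j\alpha)\Big].$$

Next permute the labels at the active $w_i$ by an independent uniform even permutation. This also preserves the pinned law. For $j\ge2$, it multiplies $y_j$ on the right by an even permutation of free labels in $S^j$, which commutes with $\alpha$. So the product over $j$ is unchanged. It multiplies $y_1$ by a uniform even permutation $\beta$ of $A^*$. Hence
$$T'^2\le\mathbb E\big|\mathbb E_\beta f_1(y_1\beta)f_1(y_1\beta\alpha)\big|.$$

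Apply (9) and (8) to the function on $\operatorname{Sym}(A^*)$ that equals $\sqrt2f_1(y_1\beta)$ for even $\beta$ and $0$ for odd $\beta$. Since $(y_1\beta,A^*)$ has the same law as $(y_1,A^*)$, we get
$$T'^4\le2\,\mathbb Ef_1(y_1)f_1(y_1\alpha_0)+C\,\mathbb Ee^{-c|A^*|},$$
where $\alpha_0$ is a uniform even permutation of a random half of $A^*$.

Finally, average over the markings. Given $(\pi,\sigma)$, the indices are active independently, each with probability $q_1^{2t-2}$. By (∗), given $y_1$ and its own size, $A^*$ is a uniform subset of $\operatorname{Fr}(y_1)$. Its size is independent of $y_1$, and exceeds $p^CD$ except with probability $C\exp(-p^CD)$. The coupling used in Step 1 now gives $\mathbb E|T'|\preceq\operatorname{Stab}_q(f_1)$ for $q=p^{C'}$ with $C'$ large. Together with (11), this completes the induction. ∎

### A.6 Proof of Corollary 3.2

Greedily choose at least $D/(3t^4)$ left positions at mutual distance at least $5$. Their balls of radius $2$ are disjoint and have at most $t^2+1$ vertices each. So they are sites independently, each with probability at least $p^{t^2+1}$. By Chernoff's bound, there are at least $p^CD$ sites except with probability $C\exp(-p^CD)$.

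Apply Theorem 3.1, with rate $q'=p^{C'}$, and average over the pinning. Given $y_1$, each label is free independently with probability $p^2$. The average stability is therefore the unpinned stability at rate $p^2q'$.

The random permutation defining that stability moves at least $p^2q'D/4$ points, except with probability $Ce^{-cp^2q'D}$. By (4), its average acts on $\lambda$ as a scalar at most $C\exp(-cp^2q'\operatorname{lev}\lambda)$. Taking $\Lambda$ large proves the corollary. ∎

### A.7 Proof of Theorem 3.3

Fix $0<\eta<1$. Below, $O(\cdot)$ hides absolute constants, while $C$ may depend on $\varepsilon,\theta,\eta$. Every $o(1)$ is uniform in $D$ and in the functions.

Let $\mathcal E=\{\operatorname{sgn}(\pi\sigma)=\omega\}$, and let $\mathcal C_k$ be the set of permutations of sign $\omega\operatorname{sgn}(g)^k$. Put
$$G_k=\theta(F_k-\mu_k)\mathbf 1_{\mathcal C_k},\qquad\nu_\lambda=\frac2K\sum_k\|G_{k,\lambda}\|^2.$$
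The $G_k$ are balanced, and $\sum_\lambda\nu_\lambda=\theta^2V\le\theta^2$. Since $\operatorname{sgn}\cdot\,G_k=\pm G_k$, we also have $\nu_\lambda=\nu_{\lambda'}$.

**Step 1. Choose a gap in the spectrum.** Choose an even $t\ge2$ with $(\theta^2/2)^{t/2}/(t/2)!\le\eta$, and let $\Lambda=\Lambda(t)$. Put $\delta_i=\frac\varepsilon4(10\Lambda)^{-i}$ for $1\le i\le1+\lceil\theta^2/\eta\rceil$. The intervals $[K^{\delta_i/2},K^{4\Lambda\delta_i}]$ are disjoint. So for some $\delta=\delta_i$, the parameters
$$p=K^{-\delta},\qquad q=p^\Lambda,\qquad s=q^2,\qquad r=\lceil t/\delta\rceil$$
satisfy
$$\sum_{p^{-1/2}\le\deg\lambda\le s^{-2}}\nu_\lambda\le\eta,\qquad s^{-2}\le K^{\varepsilon/10}.\tag{12}$$
There are boundedly many choices of $\delta$, so all constants below are uniform.

Let $Q=I-(I-e^{-sL})^r$. Its norm on $L^\infty$ is at most $2^r$. Its eigenvalues $a_\lambda\in[0,1]$ satisfy
$$1-a_\lambda\le(3s\deg\lambda)^r,\qquad a_\lambda\le re^{-s\deg\lambda}.\tag{13}$$
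Define the bounded, balanced functions
$$F_k^{\rm lo}=2QG_k,\qquad F_k^{\rm hi}=(G_k-F_k^{\rm lo})\mathbf 1_{\mathcal C_k}.$$
Let $W^{\rm lo}=K^{-1/2}\sum_kF_k^{\rm lo}(x_k)$, and define $W^{\rm hi}$ likewise. On $\mathcal E$ we have $\theta W=W^{\rm lo}+W^{\rm hi}$. Off $\mathcal E$ we have $W^{\rm hi}=0$.

Because $2\cdot\mathbf 1_{\mathcal C_k}=1\pm\operatorname{sgn}$, the $\lambda$ component of $F_k^{\rm hi}$ is $(1-a_\lambda-a_{\lambda'})G_{k,\lambda}$. Put
$$V^{\rm lo}=\frac1K\sum_k\|F_k^{\rm lo}\|^2=\sum_\lambda(a_\lambda^2+a_{\lambda'}^2)\nu_\lambda,$$
$$V^{\rm hi}=\frac2K\sum_k\|F_k^{\rm hi}\|^2=\sum_\lambda(1-a_\lambda-a_{\lambda'})^2\nu_\lambda\le\theta^2.$$
Outside the interval in (12), $a_\lambda$ is within $o(1)$ of $0$ or $1$. Also $\deg\lambda+\deg\lambda'\ge D-1$, so one of $a_\lambda,a_{\lambda'}$ is at most $re^{-s(D-1)/2}$. It follows that
$$V^{\rm lo}+V^{\rm hi}=\theta^2V+O(\eta)+o(1).\tag{14}$$

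Let $\mathcal F$ be as in Corollary 3.2, with the present $p$.

**Step 2. The smooth part is Gaussian and nearly determined by $\mathcal F$.** By (13), Theorem 2.4 applies with $\Delta=Cs^{-2}\le CK^{\varepsilon/10}$. Therefore
$$\mathbb Ee^{\mathrm iW^{\rm lo}}=e^{-V^{\rm lo}/2}+o(1).\tag{15}$$

A conditionally independent copy of $W^{\rm lo}$ given $\mathcal F$ is obtained by replacing $g^k$ with $g_k'=\beta g^k\alpha$. Here $\alpha$ and $\beta$ are uniform permutations of the unpinned left and right positions. They are independent, and each sends a given point to a given different point with probability at most $1/(D-1)$. So for $k\neq l$, the permutations $g_k'$ and $g^l$ agree at $O(1)$ points on average, and (6) applies.

On average $g^{-k}g_k'$ moves at most $2pD$ points. We bound the sum in (6) in three ranges:

- degrees below $p^{-1/2}$ contribute $o(1)$, by (3);
- degrees in $[p^{-1/2},s^{-2}]$ contribute $O(\eta)$, by (12);
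- degrees above $s^{-2}$ contribute $o(1)$, by (13).

Thus
$$\mathbb E\big(W^{\rm lo}-\mathbb E[W^{\rm lo}\mid\mathcal F]\big)^2=O(\eta)+o(1).\tag{16}$$

**Step 3. The sensitive part is Gaussian given $\mathcal F$.** By (13),
$$|1-a_\lambda-a_{\lambda'}|\le(3s\operatorname{lev}\lambda)^r+re^{-s(D-1)/2}.$$
Consequently, for every $k$,
$$\sum_\lambda e^{-q\operatorname{lev}\lambda}\|F^{\rm hi}_{k,\lambda}\|^2+e^{-qD}\le C(s/q)^{2r}=Cq^{2r}.$$

Expand $(W^{\rm hi})^j$ for $1\le j\le t$, grouping the factors with equal indices. Suppose some index occurs exactly once in a product. Take that factor as $f_1$ in Corollary 3.2, after rescaling all factors by constants. The conditional expectation of the product then has $L^1$ norm at most $Cp^{2r}\le CK^{-2t}$. There are at most $K^t$ products, so together these contribute $o(1)$.

In the remaining products, every index occurs at least twice. Up to an error $CK^{-1/2}$, their normalized sum is $0$ for odd $j$, and for even $j$ it is
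$$(j-1)!!\Big(\frac1K\sum_kF_k^{\rm hi}(x_k)^2\Big)^{j/2}.$$
The functions $(F_k^{\rm hi})^2-2\|F_k^{\rm hi}\|^2\mathbf 1_{\mathcal C_k}$ are bounded and balanced. By Lemma 2.1, the bracket therefore equals $V^{\rm hi}\mathbf 1_{\mathcal E}+o(1)$ in $L^2$.

Also $\mathbb P(\mathcal E\mid\mathcal F)=1/2$ whenever two left positions are unpinned, which has probability $1-o(1)$. Hence, for $0\le j\le t$,
$$\mathbb E[\mathbf 1_{\mathcal E}(W^{\rm hi})^j\mid\mathcal F]=\tfrac12\,\mathbb E\,\mathcal N(0,V^{\rm hi})^j+o(1)\quad\text{in }L^1.$$
Use $|e^{\mathrm ix}-\sum_{j<t}(\mathrm ix)^j/j!|\le x^t/t!$ and the choice of $t$ to obtain
$$\mathbb E\Big|\mathbb E[\mathbf 1_{\mathcal E}e^{\mathrm iW^{\rm hi}}\mid\mathcal F]-\tfrac12e^{-V^{\rm hi}/2}\Big|\le\eta+o(1).\tag{17}$$

**Step 4. Combine the two parts.** In $\mathbb E[\mathbf 1_{\mathcal E}e^{\mathrm iW^{\rm lo}}e^{\mathrm iW^{\rm hi}}]$, replace $W^{\rm lo}$ by its conditional expectation using (16). Apply (17), and then undo the replacement. With (15) and (14), this gives
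$$\mathbb E[\mathbf 1_{\mathcal E}e^{\mathrm i\theta W}]=\tfrac12e^{-\theta^2V/2}+O(\sqrt\eta)+o(1).$$
Since $\mathbb P(\mathcal E)=1/2$ and $\eta$ is arbitrary, the theorem follows. ∎

### A.8 Proof of Corollary 3.4

A parity-blind function has the same distribution on even and odd permutations, so $\mu_k=\mu$ and $V_k=V$. Lemma 2.1, applied to the centered versions of $F$ and $F^2$, gives $\hat V-V\to0$ in probability.

Every sequence of instances has a subsequence along which $V$ converges to a limit of at least $V_0$. Along it, Theorem 3.3 and the theorems of Lévy and Slutsky give the stated limit. This proves uniformity.

For the Jaccard indicator, each coordinate has one of three types, according to the value of $v_i+w_i$. When $D\ge4$, two coordinates share a type, so the indicator is parity-blind. ∎
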